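# THE BEST CONSTANTS IN MODEL SELECTION FOR REGRESSION ON A FIXED DESIGN WITH UNKNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of a least-squares estimator among linear models of dimension at most $\gamma n$, $0<\gamma<1$, from $n$ observations with i.i.d. errors of unknown variance. For nested collections whose dimensions range from $o(n)$ to about $\gamma n$, and for every error distribution with a finite variance, we compute the asymptotically best leading constant of an oracle inequality valid for all regression functions. When $\gamma=1/2$, the usual penalized criteria cannot do better than $1+\sqrt2$. This value is reached by replacing the factor $2$ in Mallows' $C_p$ by $\sqrt2$. For arbitrary selection rules and bounds in probability, the best constant is an explicit function of the dimensions, between $2$ and $1+\sqrt2$. For randomized rules and bounds in mean it is $2$. We give nonasymptotic versions of the upper bounds under the moment conditions that Baraud (2000) uses for a known variance. If the models contain the constants and have constant leverages, bounds in mean hold uniformly over all error distributions with a finite variance, with a remainder proportional to the number of models. This fails for the criterion that uses the true variance.

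*Key words and phrases.* Model selection, Mallows' $C_p$, Unknown variance, Oracle inequality, Lower bound, Exact constant.

## 1. Introduction

Suppose that we observe

$$Y=s+\sigma\xi, \tag{1}$$

where $s\in\mathbb R^n$ lists the values of a regression function at $n$ deterministic points, $\sigma>0$, and the $\xi_i$ are i.i.d. with a distribution $P$ of mean $0$ and variance $1$. Write $\|t\|_n^2=n^{-1}\sum_i t_i^2$. Given linear spaces $(S_m)_{m\in\mathcal M}$ of dimensions $D_m$, with least-squares estimators $\hat s_m$, one looks for a data-driven $\hat m$ such that, whatever $s$,

$$\|s-\hat s_{\hat m}\|_n^2\le\kappa M_n^*+\text{remainder},\qquad M_n^*=\min_{m\in\mathcal M}\mathbb E\|s-\hat s_m\|_n^2 . \tag{2}$$

Baraud (2000) proved such inequalities under moment conditions on $P$, for collections that are not too large. For known $\sigma$ he uses the penalty $(1+\theta)\sigma^2D_m/n$, obtains $\kappa=2(1+4/\theta)(1+\theta)$, and leaves the best $\theta$ to simulations. For unknown $\sigma$, his Theorem 6.1 plugs in the residual variance of a space $V_n$ of dimension $[n/2]$. When $V_n$ contains all the models, this is again an oracle inequality. However, its constant is unspecified, its moment condition is stronger, and its remainder depends on $s$.

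We determine how far this last result can be improved. With a known variance, $\kappa$ can be taken arbitrarily close to $1$. With an unknown variance it cannot, and the limit depends on the class of procedures and on the sense given to (2). The table shows the exact asymptotic constants for nested collections with dimensions from $o(n)$ to $n/2$.

| Procedure | Two models | Dimensions $n/2,n/4,\dots$ | All dimensions |
|---|---|---|---|
| Mallows' $C_p$ | $3$ | $3$ | $3$ |
| Best penalized criterion, see (10) | $1+\sqrt2$ | $1+\sqrt2$ | $1+\sqrt2$ |
| Best selection rule, in probability | $1+\sqrt2$ | $(11+\sqrt{41})/8$ | $2$ |
| Best randomized rule, in mean | $2$ | $2$ | $2$ |

The second line is reached by Baraud's estimator with $1+\theta=\sqrt2$. We obtain all these constants for every value in $]0,1[$ of the ratio $\max_m D_m/n$. They do not depend on $P$, and the lower bounds hold even if $P$ is known.

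Estimating the variance also has a benefit. For trigonometric models on a regular grid, we show that it gives (2) in mean with a remainder of order $\sigma^2\log n/n$, uniformly in $P$. With the true variance in the penalty, the remainder can be of order $\sigma^2$.

The asymptotic optimality of $C_p$ and related criteria goes back to Shibata (1981) and Li (1987). With an estimated variance, constants close to $1$ are obtained when some model of moderate dimension has a small bias, or at the price of a term that measures the error of the variance estimator. See Arlot (2019) for a survey, and Peng (2025) for model averaging.

The closest work is that of Baraud, Giraud and Huet (2009). They treat Gaussian errors and much larger collections, with no assumption on $s$. For the FPE criterion with one model per dimension up to about $0.39n$, their bound carries a factor of about $3.42$ in front of an inflated oracle risk. They also find minimal penalties, but not optimal constants.

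Our lower bounds use the known idea that a random signal can imitate noise. It appears in Baraud (2004) for confidence balls, and in Verzelen (2012), who shows that an unknown variance changes the adaptive rates in very high-dimensional sparse regression. We know of no earlier determination of the constants above.

Section 2 defines the procedures and the constants. Upper bounds are stated in Section 3 and their optimality in Section 4. Section 5 deals with errors that only have a variance. The main proofs are in Section 6, and the Appendix states the one moment inequality that we borrow.

## 2. The statistical framework

Let $(S_m)_{m\in\mathcal M}$ be a finite collection of distinct subspaces of $\mathbb R^n$, with orthogonal projectors $\Pi_m$, so that $\hat s_m=\Pi_mY$. We set

$$d_m=\frac{D_m}n,\qquad B_m=\|s-\Pi_ms\|_n^2,\qquad L_m=\|s-\hat s_m\|_n^2,\qquad Q_m=\|Y-\hat s_m\|_n^2 .$$

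Then $M_n^*=\min_m(B_m+\sigma^2d_m)$. We always assume that $\gamma=\max_md_m$ lies in $]0,1[$, and we put

$$r=\frac\gamma{1-\gamma},\qquad\mathcal D=\{0\}\cup\{d_m:\ m\in\mathcal M\}.$$

The collection is *nested* if it is totally ordered by inclusion. A *selection rule* is an index $\hat m$ computed from $Y$ and possibly from independent randomness. In all minimizations, ties are broken in favour of the smallest dimension, then in a fixed order.

### 2.1. The procedures

Let $\mathcal V\subset\mathcal M$ be such that each model is contained in some $S_{m}$ with $m\in\mathcal V$. The choice $\mathcal V=\mathcal M$ is always possible. For $\theta>0$, the penalized least-squares estimator (PLSE) selects the minimizer of

$$Q_m+(1+\theta)\hat\sigma^2d_m,\qquad\text{where}\quad\hat\sigma^2=\min_{m\in\mathcal V}\frac{Q_m}{1-d_m}. \tag{3}$$

If one model contains all the others and $\mathcal V$ is reduced to it, this is the estimator of Baraud (2000, Section 6), with that model as $V_n$. The case $\theta=1$ is the $C_p$ of Mallows (1973).

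The other two rules start from the fact that $Q_m-(1-2d_m)\sigma^2$ is an unbiased estimator of $\mathbb EL_m$. The data give an approximate upper bound on $\sigma^2$ but no lower bound, so we consider both ends of this range. Fix a small $\zeta\in]0,1[$ and let

$$\check\sigma^2=\min\left\{\min_{m\in\mathcal M}\frac{Q_m}{1-d_m},\ \min_{S_m\subsetneq S_{m'}}\frac{(1+\zeta^2)Q_m-Q_{m'}}{d_{m'}-d_m}\right\},\qquad F_m=Q_m-(1-2d_m)\check\sigma^2 . \tag{4}$$

Let $\check m$ minimize $F_m$ and let $\bar m$ minimize $Q_m$, with minima $F_*$ and $Q_*$. If $F_*\le\zeta\check\sigma^2$, both rules return $\check m$. This covers the case $\check\sigma^2=0$, in which $F_*=Q_*=0$. Otherwise $F_*$ and $Q_*$ are positive, and the rules are as follows.

- **Rule (D)** returns the minimizer of $\max(Q_m/Q_*,\,F_m/F_*)$.
- **Rule (R)** sets $\alpha=Q_{\check m}/Q_*-1$ and $\beta=F_{\bar m}/F_*-1$. It returns $\bar m$ with probability $\alpha/(\alpha+\beta)$, where $0/0=0$, and $\check m$ otherwise.

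### 2.2. The constants

For the PLSE we set

$$\kappa_\theta=\max\{\theta,\ \theta^{-1},\ 1+(1+\theta)r\},\qquad\kappa_{\rm pen}=\frac{1+r+\sqrt{(1+r)^2+4r}}2 . \tag{5}$$

Since $\kappa_{\rm pen}=1+r+r/\kappa_{\rm pen}$, the minimum of $\kappa_\theta$ is $\kappa_{\rm pen}$, and it is reached only at $\theta=1/\kappa_{\rm pen}$.

For rule (D) we set $\kappa(\mathcal D)=\sup_{B>0}f(B)$, where

$$f(B)=\min\left\{\frac\gamma B,\ \min_{d\in\mathcal D}\max\left(\frac{1-d+B}{1-\gamma},\ 1+\frac dB\right)\right\}. \tag{6}$$

This makes sense for any compact $\mathcal D\subset[0,\gamma]$ containing $0$ and $\gamma$. We have

$$(1+r)(1-rB)\le f(B)\le(1+r)(1+B)\qquad\text{for }B\le\gamma(1-\gamma). \tag{7}$$

The upper bound comes from $d=0$, and the lower bound from separating the cases $d\ge rB$ and $d<rB$. In particular $\kappa(\mathcal D)\ge1+r$. Also $\kappa(\mathcal D)$ is continuous in $\mathcal D$ for the Hausdorff distance. Indeed, (7) handles small $B$, we have $f\le1$ for $B\ge\gamma$, and the terms of (6) are uniformly continuous in between.

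For rule (R) we set $h(a)=\dfrac1{r(1+a)}+\dfrac a{1-a}$ and

$$\kappa_{\rm mean}=1+\frac1{\min_{0\le a<1}h(a)}=\begin{cases}1+\dfrac{2r}{1+2\sqrt r-r}&\text{if }r\le1,\\[2mm]1+r&\text{if }r\ge1.\end{cases} \tag{8}$$

The convex function $h$ is minimal at $a=(1-\sqrt r)_+/(1+\sqrt r)$. Taking $a=0$ shows that $\kappa_{\rm mean}\ge1+r$.

## 3. Main results

In this section $\delta>0$ and $\gamma\le\gamma_0<1$. We write $\tau_p=\mathbb E|\xi_1|^p$ and

$$\Delta_{p,q}=\tau_p\Big(1+\sum_{m:\,D_m\ge1}D_m^{-(p/2-1-q)}\Big).$$

This is the complexity term of Baraud's theorem for a known variance.

**Theorem 3.1.** *Let $q>0$ and $p\ge2(1+q)$, with $\tau_p<\infty$. For any collection, nested or not, the PLSE satisfies for all $s$ and $\sigma$*

$$\mathbb E\left[\big(L_{\hat m}-(\kappa_\theta+\delta)M_n^*\big)_+^q\right]\le C\,\Delta_{p,q}\,\frac{\sigma^{2q}}{n^q}, \tag{9}$$

*where $C$ depends only on $p,q,\theta,\delta,\gamma_0$.*

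**Theorem 3.2.** *There is $\zeta=\zeta(\delta,\gamma_0)$ for which the following statements hold, with $C$ depending only on $p,q,\delta,\gamma_0$.*

*(i) If the collection is nested, $q>0$ and $p\ge2(1+q)$, then rule (D) satisfies (9) with $\kappa(\mathcal D)$ in place of $\kappa_\theta$.*

*(ii) For any collection and $p\ge4$, rule (R) satisfies*

$$\mathbb EL_{\hat m}\le(\kappa_{\rm mean}+\delta)M_n^*+C\Delta_{p,1}\frac{\sigma^2}n .$$

**Comments:**

- Theorem 6.1 of Baraud (2000) requires $q\le1$ and $p>2(1+2q)$, and its remainder involves $\|s\|_n$. Theorem 3.1 removes these three features when $V_n$ belongs to the collection and contains the other models. His theorem also allows models of dimension up to $n$, at the price of the bias of $V_n$. We do not treat that case.
- With the true variance in (3), the proof gives (9) with $\max(\theta,\theta^{-1})$ in place of $\kappa_\theta$. The term $1+(1+\theta)r$ is thus due to the estimation of $\sigma^2$.

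## 4. Optimality of the constants

We now take, for each $n$, a nested collection $S_0\subsetneq\dots\subsetneq S_J$. We assume that $d_0\to0$, that $d_J\to\gamma\in]0,1[$, and that $\{d_0,\dots,d_J\}$ converges to a compact set $\mathcal D$ in the Hausdorff distance. The last condition always holds along a subsequence. The constants of Section 2.2 now refer to these limits.

Let $\Theta=\{(s,\sigma):\|s\|_n\le2,\ 0<\sigma\le1\}$. We say that a sequence of estimators $\tilde s$ *attains* a constant $K\geq 0$

- *in probability* if $\sup_\Theta\mathbb P\big[\|s-\tilde s\|_n^2>KM_n^*+c\big]\to0$ for every $c>0$;
- *in mean* if $\limsup_n\sup_\Theta\big(\mathbb E\|s-\tilde s\|_n^2-KM_n^*\big)\le0$.

These requirements are weak, since they allow any vanishing remainder. The estimators may depend on $P$.

By a *penalized criterion* we mean the minimization of

$$\mathrm{crit}(j)=\alpha_jQ_j+\beta_jQ_J, \tag{10}$$

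where $\alpha_j>0$ and $\beta_j\ge0$ are deterministic, nondecreasing in $j$, and may depend on $n$. This covers FPE, AIC, BIC and generalized cross-validation, for which $\beta_j=0$. It also covers the criteria of Mallows' type with any nondecreasing penalty shape, for which $\alpha_j=1$.

**Theorem 4.1.** *Let $P$ be any distribution with mean $0$ and variance $1$, and let the collections be as above. The infimum of the constants attained is*

*(i) $\kappa(\mathcal D)$ for selection rules, randomized or not, in probability;*

*(ii) $\kappa_{\rm mean}$ for randomized selection rules, in mean;*

*(iii) $\kappa_{\rm pen}$ for penalized criteria, in either sense;*

*(iv) $\kappa_\theta$ for the PLSE with parameter $\theta$ and $\mathcal V=\{J\}$, in either sense.*

*Moreover, no estimator of any kind attains a constant smaller than $1+r$, in either sense.*

**Proposition 4.1.** *We always have $\kappa(\mathcal D)\le\kappa(\{0,\gamma\})=\kappa_{\rm pen}$. Furthermore,*

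$$\kappa([0,\gamma])=\max\left\{1+r,\frac{1+\sqrt{1+8r}}2\right\},\qquad\kappa\big(\{0\}\cup\{2^{-j}:j\ge1\}\big)=\frac{11+\sqrt{41}}8 .$$

**Comments:**

- For $\gamma=1/2$, the best penalty in (3) is $\sqrt2\,\hat\sigma^2D_m/n$. No selection rule can improve its constant $1+\sqrt2$ in (9) for all collections.
- The set $[0,\gamma]$ corresponds to ordered variable selection. The dyadic set corresponds to the trigonometric collection (b) of Baraud (2000, Section 4) when $n$ is a power of $2$. For $\gamma=1/2$, rule (D) has a smaller constant than every penalized criterion in both cases.
- For $\gamma\ge1/2$, rule (R) is optimal in mean among all estimators, including those that average the $\hat s_m$.
- These are worst-case statements over $s$. They do not contradict the optimality of $C_p$ along sequences for which $M_n^*/\sigma^2\to0$.

## 5. Errors with a finite variance only

We call a collection *balanced* if each $S_m$ contains the constant vectors and each $\Pi_m$ has a constant diagonal. Histograms with cells of equal size are balanced. So is the collection (b) just mentioned, which consists of the trigonometric polynomials of degree at most $2^m$, for $2^m\le n/4$, sampled at the points $i/n$. For $n\ge4$ it has $|\mathcal M|\le\log_2n$ and $1/4\le\gamma\le3/4$.

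**Theorem 5.1.** *Let $n\ge4$ and $\delta>0$, and let the collection be balanced with $\gamma\le\gamma_0<1$. For every $P$ with mean $0$ and variance $1$, and all $s$ and $\sigma$, the PLSE satisfies*

$$\mathbb EL_{\hat m}\le(\kappa_\theta+\delta)M_n^*+C(\theta,\delta,\gamma_0)\,|\mathcal M|\,\frac{\sigma^2}n . \tag{11}$$

*With $\zeta$ as in Theorem 3.2, the same holds for rule (R) with $\kappa_{\rm mean}$ and, if the collection is nested, for rule (D) with $\kappa(\mathcal D)$.*

The next result shows that this is not true of the criterion based on the true variance.

**Proposition 5.1.** *Let the collection be balanced with $\gamma\ge1/4$, and let $\hat m$ minimize $Q_m+(1+\theta)\sigma^2d_m$. For each $p\ge2$ and each $n$, there is a distribution $P$ with $\tau_p\le2$ such that, at $s=0$,*

$$\mathbb EL_{\hat m}\ge c(\theta,p)\,\sigma^2n^{1-p/2},\qquad c(\theta,p)>0 .$$

*Proof.* Take $\sigma=1$, $A=2(1+\sqrt{2+\theta})$, $a=A\sqrt n$ and $w=a^{-p}/2$. Let $\xi_1$ be symmetric, with $|\xi_1|=a$ with probability $w$ and $|\xi_1|=b$ otherwise, where $b^2=(1-wa^2)/(1-w)\le1$. The variance is $1$ and $\tau_p\le2$.

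Since $nw\le1/2$, with probability at least $nw/2$ exactly one coordinate has modulus $a$. On this event, a model $m$ with $d_m=\gamma$ satisfies $\|\Pi_m\xi\|_n\ge A\sqrt\gamma-1\ge\sqrt{2+\theta}$. At $s=0$ the rule maximizes $L_m-(1+\theta)d_m$, so $L_{\hat m}\ge1$ on this event. $\square$

For collection (b) and $s=0$, the risk with an estimated variance is therefore $O(\sigma^2\log n/n)$, uniformly in $P$. With the true variance it can be larger by a power of $n$ under any moment bound of order $p<4$.

## 6. Proofs

### 6.1. A deterministic inequality

Put $\varepsilon=\sigma\xi$ and $\eta=\zeta^3$. For the PLSE, $\zeta$ is only a parameter of the proof. Given a number $v\ge0$, we set

$$R_m=B_m+vd_m,\qquad R^*=\min_mR_m,\qquad X_m=\|\Pi_m\varepsilon\|_n^2,\qquad T_m=\langle s-\Pi_ms,\varepsilon\rangle_n,$$

$$Z=\max\Big\{0,\ \big|\|\varepsilon\|_n^2-v\big|-\eta v,\ \max_m\big(|X_m-vd_m|+2|T_m|-\eta R_m\big)\Big\}.$$

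We have

$$L_m=B_m+X_m\le(1+\eta)R_m+Z,\qquad Q_m=\|\varepsilon\|_n^2+B_m-X_m+2T_m . \tag{12}$$

Let $\pi$ be the distribution of $\hat m$ given $Y$. It is a point mass except for rule (R). We write $\pi L=\sum_m\pi(m)L_m$, and similarly for other quantities.

**Proposition 6.1.** *Let $\kappa$ be $\kappa_\theta$ for the PLSE, $\kappa_{\rm mean}$ for rule (R), and $\kappa(\mathcal D)$ for rule (D) on a nested collection. There are $\zeta$ and $C$, depending only on $\delta$, $\gamma_0$ and, for the PLSE, $\theta$, such that for all $s,\varepsilon\in\mathbb R^n$ and all $v\ge0$,*

$$\pi L\le(\kappa+\delta)R^*+CZ . \tag{13}$$

*Proof.* The rules do not depend on $v$, so by continuity we may assume $v>0$. Let $m^*$ minimize $R_m$, with bias $B_*$ and normalized dimension $d_*$, and let $u=v+R^*$. The letter $c$ denotes varying constants that depend only on $\gamma_0$ and, for the PLSE, $\theta$. We take $\zeta$ small enough throughout.

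*Step 1: the case $Z>\eta u$.* Both variance estimators are at most $(1+r)Q_*$. Hence the PLSE satisfies $Q_{\hat m}\le(1+(1+\theta)r)Q_*$, and likewise $Q_{\check m}\le(1+2r)Q_*$. Rules (D) and (R) only return models with $Q_m\le Q_{\check m}$. Thus $\pi Q\le cQ_*$ for all three rules. Now

$$L_m\le2Q_m+2\|\varepsilon\|_n^2,\qquad Q_*\le2B_*+2\|\varepsilon\|_n^2,\qquad\|\varepsilon\|_n^2\le2v+Z .$$

So $\pi L\le c(u+Z)\le cZ/\eta$, which gives (13). From now on we assume $Z\le\eta u$.

*Step 2: the variance estimators.* By (12), for all $m$,

$$|Q_m-(1-d_m)v-B_m|\le4\eta u+\eta B_m . \tag{14}$$

We use the lower bound for every $m\in\mathcal V$, and the upper bound for a model of $\mathcal V$ that contains $S_{m^*}$. This gives

$$v-c\eta u\le\hat\sigma^2\le v+(1+r)B_*+c\eta u . \tag{15}$$

The same bounds hold for $\check\sigma^2$. Indeed, let $S_m\subsetneq S_{m'}$. Since $B_{m'}\le B_m$ and $u\le2(v+B_m)$, (14) yields

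$$Q_m-Q_{m'}\ge(d_{m'}-d_m)v-18\eta(v+B_m),\qquad Q_m\ge(1-\gamma-9\eta)(v+B_m).$$

As $\eta=\zeta^3$, the second minimum in (4) is therefore at least $v$.

*Step 3: the PLSE.* Let $t=(1+\theta)\hat\sigma^2-v$. Comparing the criterion at $\hat m$ and at $m^*$, and using (12), we get

$$B_{\hat m}+td_{\hat m}\le B_*+td_*+2\eta R_{\hat m}+2Z . \tag{16}$$

By (15), $t$ is within $c\eta u$ of some $t'\in[\theta v,\ \theta v+(1+\theta)(1+r)B_*]$. Since $ud_m\le2R_m$ for all $m$,

$$B_{\hat m}+t'd_{\hat m}\le B_*+t'd_*+E,\qquad E=c\eta R_{\hat m}+2Z .$$

If $t'\le v$, multiplying by $v/t'$ gives $R_{\hat m}\le\theta^{-1}(R^*+E)$. If $t'>v$, the left side is at least $R_{\hat m}$, so

$$R_{\hat m}\le\big(1+(1+\theta)(1+r)d_*\big)B_*+\theta vd_*+E .$$

Absorbing the term $c\eta R_{\hat m}$, we obtain in both cases

$$R_{\hat m}\le\Big(\max\{\theta,\ \theta^{-1},\ 1+(1+\theta)(1+r)d_*\}+c\eta\Big)R^*+cZ . \tag{17}$$

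Since $(1+r)d_*\le r$, (12) now gives (13) for the PLSE.

We record two by-products. First, (17) with $\theta=1$ holds for $\check m$, because only (15) was used. Second, (16) does not require $Z\le\eta u$. If $\hat\sigma^2$ is replaced by $v=\sigma^2$, it holds with $t=\theta v$ and gives the constant $\max(\theta,\theta^{-1})$ announced in Section 3.

*Step 4: the two ends of the variance range.* Suppose $F_*>\zeta\check\sigma^2$. We claim that rules (D) and (R) satisfy

$$\max\left(\frac{\pi Q}{Q_*},\frac{\pi F}{F_*}\right)\le(1+2\zeta)\kappa . \tag{18}$$

By homogeneity we take $\check\sigma^2=1$ in this step. Let $b_m=Q_m-(1-d_m)$. Then $b_m\ge0$, $F_m=d_m+b_m$ and $Q_{\check m}\le1+F_*$.

For rule (R), both ratios in (18) equal $1+\alpha\beta/(\alpha+\beta)$, so we may assume $\alpha\beta>0$. With $a=1/(1+\beta)$,

$$Q_{\check m}\le1+a(d_{\bar m}+b_{\bar m})\le Q_*+(1+a)d_{\bar m}\le\big(1+r(1+a)\big)Q_* ,$$

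because $d_{\bar m}\le r(1-d_{\bar m})\le rQ_*$. Hence $1/\alpha+1/\beta\ge h(a)$, and (18) follows from (8).

For rule (D), it suffices to find one model whose two ratios are at most $(1+2\zeta)\kappa$. If $S_m\supset S_{\check m}$, then (4) and $F_*>\zeta$ give

$$b_m\le b_{\check m}+\zeta^2Q_{\check m}<(1+2\zeta)F_* .$$

Let $b$ be the value of $b_m$ at the largest model, so that $Q_*=1-\gamma+b$. Put $B=(1+2\zeta)F_*-b>0$. Then $b_m\le B+b$ whenever $S_m\supset S_{\check m}$. Since $f(B)\le\kappa$, one of two cases occurs.

- We have $\gamma\le\kappa B$. The largest model then has $Q_m=Q_*$ and $F_m=\gamma+b\le\kappa(B+b)$.
- Some $d\in\mathcal D$ satisfies $1-d+B\le\kappa(1-\gamma)$ and $d+B\le\kappa B$. Take the model with $d_m=\max(d,d_{\check m})$. It has $Q_m\le1-d+B+b\le\kappa Q_*$. Also, either $F_m=F_*$ or $F_m\le d+B+b\le\kappa(B+b)$.

As $B+b=(1+2\zeta)F_*$, this proves (18).

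*Step 5: conclusion for (D) and (R).* Write $\min(v,\check\sigma^2)=\lambda\check\sigma^2$ with $\lambda\in[0,1]$, and let

$$R_m'=(1-\lambda)Q_m+\lambda F_m=Q_m-(1-2d_m)\lambda\check\sigma^2 .$$

By (14) and (15),

$$|R_m'-R_m|\le c\eta(u+R_m),\qquad(1-\lambda)\check\sigma^2\le(1+r)R^*+c\eta u . \tag{19}$$

Suppose first that $F_*>\zeta\check\sigma^2$. Then

$$\zeta(v-c\eta u)\le F_{m^*}\le R'_{m^*}+(1-\lambda)\check\sigma^2\le cR^*+c\eta u,$$

so $u\le cR^*/\zeta$. By (18), $\pi R'\le(1+2\zeta)\kappa R'_{m^*}$. With (19) this gives $\pi R\le(\kappa+c\zeta)R^*$.

Suppose next that $F_*\le\zeta\check\sigma^2$, so that $\hat m=\check m$. If $R^*\le\sqrt\zeta\,v$, then $d_*\le\sqrt\zeta$, and (17) gives $R_{\check m}\le(1+c\sqrt\zeta)R^*+cZ$. Otherwise $u\le2R^*/\sqrt\zeta$. Since $Q_{\check m}\le F_*+\check\sigma^2$ and $\check\sigma^2\le cu$,

$$R'_{\check m}\le F_*+(1-\lambda)\check\sigma^2\le(1+r)R^*+c\zeta u .$$

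By (19), $R_{\check m}\le(1+r+c\sqrt\zeta)R^*$.

Since $\kappa\ge1+r$, in all cases $\pi R\le(\kappa+c\sqrt\zeta)R^*+cZ$. We conclude with (12). $\square$

### 6.2. Proof of Theorems 3.1 and 3.2

By homogeneity let $\sigma=1$. We apply Proposition 6.1 with $v=1$, so that $R^*=M_n^*$. It remains to show that $\mathbb E(nZ)^q\le C\Delta_{p,q}$.

Let $\Pi$ be an orthogonal projector of rank $D\ge1$, and let $\chi$ be the Euclidean norm of $\Pi\xi$. Then $\chi=\sup_t\sum_it_i\xi_i$, where $t$ runs over a countable dense subset of the Euclidean unit ball of the range of $\Pi$. Such a $t$ satisfies $t_i^2\le\Pi_{ii}$. By Jensen's inequality,

$$\max_i|t_i\xi_i|^p\le\Big(\sum_it_i^2\xi_i^2\Big)^{p/2}\le\sum_i\Pi_{ii}|\xi_i|^p .$$

The inequality of the Appendix, with $U_i=(i,\xi_i)$, gives $\mathbb E|\chi-\mathbb E\chi|^p\le C\tau_pD$. Since $\mathbb E\chi^2=D$, we have $0\le\sqrt D-\mathbb E\chi\le(\operatorname{Var}\chi)^{1/2}$. Hence

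$$\mathbb E|\chi-\sqrt D|^p\le C\tau_pD . \tag{20}$$

Let $W_m=|\sqrt{nX_m}-\sqrt{D_m}|$, let $G_m^2=nT_m^2/B_m$ (zero if $B_m=0$), and set $H_m=W_m^2+G_m^2$. Applying (20) to $\Pi_m$ and to the projector onto the line spanned by $s-\Pi_ms$, we get $\mathbb EH_m^{p/2}\le C\tau_p(D_m\vee1)$. Moreover,

$$n|X_m-d_m|\le\frac\eta2D_m+\Big(1+\frac2\eta\Big)W_m^2,\qquad2n|T_m|\le\eta nB_m+\frac{G_m^2}\eta .$$

So the term of $nZ$ indexed by $m$ is at most $(3H_m/\eta-\eta D_m/2)_+$. If $D_m\ge1$, its $q$-th moment is at most

$$CD_m^{q-p/2}\,\mathbb EH_m^{p/2}\le C\tau_pD_m^{1+q-p/2}.$$

At most one model has $D_m=0$, and it contributes at most $C\tau_p$. The term involving $\|\varepsilon\|_n^2$ is the case $\Pi=I$, and contributes at most $C\tau_pn^{1+q-p/2}\le C\tau_p$. Summing these bounds ends the proof. $\square$

### 6.3. Proof of Theorem 4.1

We begin with a uniform law of large numbers.

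**Claim.** *For fixed $P$ and nested collections, the quantities*

$$\mathbb E\big|\|\xi\|_n^2-1\big|,\qquad\mathbb E\max_j\big|\|\Pi_j\xi\|_n^2-d_j\big|,\qquad\sup_{\|s\|_n\le2}\mathbb E\max_j|\langle s-\Pi_js,\xi\rangle_n|$$

*tend to $0$.*

To prove it, write $\xi_i=\xi_i'+\xi_i''$ by truncation and centering, with $\xi_i'$ bounded and $\mathbb E\xi_i''^2\le\epsilon^2$. For any orthogonal projector $\Pi$,

$$\big|\|\Pi\xi\|_n^2-\|\Pi\xi'\|_n^2\big|\le\|\xi''\|_n(\|\xi\|_n+\|\xi'\|_n).$$

The right side has mean at most $\epsilon(2+\epsilon)$, and $\operatorname{Var}\|\Pi\xi'\|_n^2=O(1/n)$ uniformly in $\Pi$. Hence $\sup_\Pi\mathbb E\big|\|\Pi\xi\|_n^2-\operatorname{rank}(\Pi)/n\big|\to0$. This settles the first quantity.

For the second, complete the collection to a chain with one space of each dimension. By monotonicity, the maximal deviation exceeds the maximal deviation over the dimensions $[in/k]$, $0\le i\le k$, by at most $1/k+1/n$.

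For the third, note that $\|\Pi_js-\Pi_{j'}s\|_n^2=|B_j-B_{j'}|$ and $B_j\in[0,4]$. So the vectors $s-\Pi_js$ have a $1/k$-net of at most $4k^2+1$ of their elements, and the expectation is at most $2(4k^2+1)/\sqrt n+1/k$. Letting $n$ and then $k$ tend to infinity proves the Claim.

*Upper bounds.* With $v=\sigma^2$, the Claim gives $\sup_\Theta\mathbb EZ\to0$. The constants of Section 2.2 are continuous in $\gamma$ and $\mathcal D$. All the upper bounds thus follow from Proposition 6.1. For (iii) we use the PLSE with $\theta=1/\kappa_{\rm pen}$ and $\mathcal V=\{J\}$.

*Two scenarios.* Let $e\in S_J\cap S_{J-1}^\perp$ with $\|e\|_n=1$, and let $B\ge0$. If $s=\sqrt B\,e$ and $\sigma=1$, the Claim gives, uniformly in $j$,

$$L_j=d_j+B\mathbf 1_{j<J}+o_P(1),\qquad Q_j=1-d_j+B\mathbf 1_{j<J}+o_P(1),\qquad M_n^*\to\min(B,\gamma). \tag{21}$$

Now let $B<\gamma$, and let $U$ be uniform on the ball $\{\|t\|_n\le1/n\}$ and independent of $\xi$. We consider two random choices of the parameters.

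- **Scenario I:** $s=\sqrt B\,e+U$ and $\sigma=1$. The observation is $Y^\circ=s+\xi$, and (21) still holds.
- **Scenario II:** $s=Y^\circ$ and $\sigma=\sigma_n$. The observation is $Y^\circ+\sigma_n\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$.

Thanks to $U$, the vector $Y^\circ$ has a density. Translations are continuous in $L^1(\mathbb R^n)$, so we can choose $0<\sigma_n\le1/n$ such that the two observations are within $1/n$ in total variation. The same is then true of the two distributions of any $\hat m$ or $\tilde s$.

In Scenario II the biases are the residuals $Q_j$ of Scenario I. Therefore, uniformly in $j$,

$$L_j=1-d_j+B\mathbf 1_{j<J}+o_P(1),\qquad M_n^*=1-\gamma+o_P(1). \tag{22}$$

In both scenarios $(s,\sigma)\in\Theta$ with probability tending to $1$, and $M_n^*\le5$ on $\Theta$. So the inequalities that define an attained constant can be integrated over the random $s$, on the event $(s,\sigma)\in\Theta$.

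For $0<B<\gamma$, (21) and (22) show that $L_j/M_n^*$ equals, up to a uniform $o_P(1)$,

$$\rho_j^{\rm I}=\frac{d_j}B+\mathbf 1_{j<J}\quad\text{in Scenario I},\qquad\rho_j^{\rm II}=\frac{1-d_j+B\mathbf 1_{j<J}}{1-\gamma}\quad\text{in Scenario II}.$$

*Lower bound in (i).* Let $K<K'<f(B)$. By (6), for large $n$ every $j$ satisfies $\max(\rho_j^{\rm I},\rho_j^{\rm II})>K'$. Hence

$$\mathbb P_{\rm I}[\rho^{\rm I}_{\hat m}>K']+\mathbb P_{\rm II}[\rho^{\rm II}_{\hat m}>K']\ge1-1/n .$$

With $c=\frac12(K'-K)\min(B,1-\gamma)$, it follows that

$$\liminf_n\ \inf_{\hat m}\ \sup_\Theta\ \mathbb P[L_{\hat m}>KM_n^*+c]\ge\tfrac12 .$$

Since $f\le1$ on $[\gamma,\infty[$, this applies to every $K<\kappa(\mathcal D)$.

*Lower bound in (ii).* Put $a=B/\gamma$ and $t_j=d_j/d_J$. Checking $j<J$ and $j=J$ separately, we find

$$\rho_j^{\rm I}\ge1+t_j\frac{1-a}a-o(1),\qquad\rho_j^{\rm II}\ge1+(1-t_j)\,r(1+a)-o(1).$$

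Along a subsequence, $\mathbb Et_{\hat m}$ has a limit $w$, which is the same in both scenarios. The losses are nonnegative and the $\rho_j$ are bounded. So a constant $K$ attained in mean satisfies

$$K-1\ge\max\Big(w\frac{1-a}a,\ (1-w)\,r(1+a)\Big)\ge\frac1{h(a)} .$$

As $a\in]0,1[$ is arbitrary, $K\ge\kappa_{\rm mean}$.

*Arbitrary estimators.* Take $B=0$. In Scenario I we have $M_n^*\to0$, so an estimator that attains some $K$ satisfies $\|\tilde s\|_n\to0$ in probability. The same then holds in Scenario II. There the loss tends to $1$ and $M_n^*$ tends to $1-\gamma$. Thus $K\ge1+r$.

*Lower bound in (iii).* Suppose that (10) attains $K$, and that $\max(K,1)<K'<\kappa_{\rm pen}$. We first show that for large $n$

$$\alpha_0K'+\beta_0\ge\alpha_J+\beta_J . \tag{23}$$

Take $s=\sqrt{1-1/K'}\,e+\sqrt{1/K'}\,e'$, with $e'\perp S_J$ and $\|e'\|_n=1$. Then $B_j=1$ for $j<J$ and $B_J=1/K'$. Let $\sigma\to0$ with $n$ fixed, so that $Q_j\to B_j$. If (23) fails, then $\mathrm{crit}(0)<\mathrm{crit}(J)$ with probability tending to $1$. On this event $L_{\hat m}\ge1$, whereas $KM_n^*\to K/K'<1$. This can only happen for finitely many $n$.

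Now let $B=\gamma/\kappa_{\rm pen}$, so that $(1+B)/(1-\gamma)=\kappa_{\rm pen}$. With $\sigma=1$ and the same $\xi$, let $\hat m$ be the choice made at $s=\sqrt B\,e$, and $\hat m_0$ the choice made at $s=0$.

At $s=\sqrt B\,e$, (21) provides $\epsilon\in]0,\gamma[$ such that, with probability tending to $1$, $Q_j>K'Q_J$ for all $j$ with $d_j\le\epsilon$. By (23) and monotonicity, these $j$ have $\mathrm{crit}(j)>\mathrm{crit}(J)$. Thus $d_{\hat m}>\epsilon$.

Passing to $s=0$ leaves $Q_J$ unchanged. It lowers every other $Q_j$ by the same amount $B+2\sqrt B\langle e,\xi\rangle_n$, which is positive with probability tending to $1$. Since $\alpha_j$ is nondecreasing, a model $j<J$ that strictly beats all smaller models still does so after this change. So $\hat m<J$ implies $\hat m_0\ge\hat m$, and the loss at $s=0$ is then at least $\epsilon-o_P(1)$.

At $s=0$ we have $M_n^*\to0$, so this loss must tend to $0$ in probability. Therefore $\mathbb P[\hat m=J]\to1$. At $s=\sqrt B\,e$ the loss then tends to $\gamma=\kappa_{\rm pen}B$, while $M_n^*\to B$. This contradicts $K<\kappa_{\rm pen}$.

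*Lower bound in (iv).* The PLSE is (10) with $\alpha_j=1$ and $\beta_j=(1+\theta)d_j/(1-d_J)$. The proof of (23) applies to every $K'>\max(K,1)$, and gives $K\ge1+(1+\theta)r$.

At $s=\sqrt B\,e$ and $\sigma=1$, the criterion equals $1+\theta d_j+B\mathbf 1_{j<J}+o_P(1)$. If $\theta\gamma<B<\gamma$, it selects $J$, and the ratio of the loss to $M_n^*$ tends to $\gamma/B$. If $\gamma<B<\theta\gamma$, it selects some $j<J$, and the ratio is at least $B/\gamma-o_P(1)$. The rule is scale invariant, so we may rescale $(s,\sigma)$ into $\Theta$. Letting $B\to\theta\gamma$ gives $K\ge\max(\theta,\theta^{-1})$. $\square$

### 6.4. Proof of Proposition 4.1

Enlarging $\mathcal D$ within $[0,\gamma]$ can only decrease $f$. For $\mathcal D=\{0,\gamma\}$ we have $f(B)=\min\{\gamma/B,(1+B)/(1-\gamma)\}$. The supremum is reached when the two terms are equal, and their common value solves $K=1+r+r/K$.

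Let $\mathcal D=[0,\gamma]$. The two fractions $(1-d+B)/(1-\gamma)$ and $(B+d)/B$ vary in opposite directions with $d$. They cross at some $d>0$, where both equal

$$g(B)=\frac{1+2B}{1-\gamma+B}.$$

If this $d$ exceeds $\gamma$, then $g(B)>\gamma/B$. So in all cases $f(B)=\min\{\gamma/B,g(B)\}$. The function $g$ moves monotonically from $1+r$ to $2$. If $r\ge1$, the supremum is $1+r$. If $r<1$, it is reached when $g(B)=\gamma/B$, and it solves $K=1+2r/K$. This gives the stated formula.

In the dyadic case, for $K\ge2$, we have $f(B)\le K$ exactly when $B\ge1/(2K)$ or $B$ belongs to one of the intervals

$$I_d=\Big[\frac d{K-1},\ \frac K2-1+d\Big],\qquad d\in\mathcal D .$$

For $K=(11+\sqrt{41})/8=2.175\ldots$ we have $(4K-7)(K-1)=2$, so $I_{1/8}$ and $I_{1/4}$ share an endpoint $B_0=0.212\ldots$. Moreover,

$$I_0\supset[0,0.08],\qquad I_{1/16}\supset[0.06,0.15],\qquad I_{1/8}\cup I_{1/4}\supset[0.11,0.33],$$

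and $1/(2K)=0.229\ldots$. Hence $f\le K$ everywhere. For any smaller $K\geq 2$, the point $B_0$ is no longer covered. $\square$

### 6.5. Proof of Theorem 5.1

We apply Proposition 6.1 with a random $v$, namely the sample variance of the errors. Let $\bar\varepsilon$ be their mean, $z_i=\varepsilon_i-\bar\varepsilon$, and $v=\sum_iz_i^2/(n-1)$. Since $\mathbb Ev=\sigma^2$, we have $\mathbb ER^*\le M_n^*$. It remains to bound $\mathbb EZ$. We use permutation moments, in the spirit of the work of Box and Watson (1962) on the robustness of the $F$-test.

Let $\Gamma$ be the projector onto the constants and set

$$A=\Pi_m-\Gamma-\frac{D_m-1}{n-1}(I-\Gamma),\qquad O_m=z^{\top}Az .$$

The collection is balanced, so $A$ has zero diagonal and zero row sums. Its eigenvalues show that $a=\sum_{i,j}A_{ij}^2\le D_m$. Moreover,

$$n(X_m-vd_m)=n\bar\varepsilon^2-v+O_m,\qquad n(\|\varepsilon\|_n^2-v)=n\bar\varepsilon^2-v,\qquad T_m=\langle s-\Pi_ms,z\rangle_n .$$

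Let $\mathbb E'$ denote expectation given the unordered values of the $\varepsilon_i$. Under $\mathbb E'$, the vector $z$ is a uniform permutation of a fixed vector, and its covariance is $v(I-\Gamma)$. Hence $\mathbb E'T_m^2=vB_m/n$.

Because the row sums of $A$ vanish, the sum of $A_{ij}A_{ik}$ over distinct $i,j,k$ is $-a$, and the sum of $A_{ij}A_{kl}$ over distinct $i,j,k,l$ is $2a$. Thus

$$\mathbb E'O_m^2=2a\,\mathbb E'\big[z_1^2z_2^2-2z_1^2z_2z_3+z_1z_2z_3z_4\big]=\frac a2\,\mathbb E'\big[(z_1-z_2)^2(z_3-z_4)^2\big].$$

Since $\sum_{i,j}(z_i-z_j)^2=2n(n-1)v$, the last expectation is at most

$$\frac{4n(n-1)v^2}{(n-2)(n-3)}\le24v^2 .$$

So $\mathbb E'O_m^2\le12D_mv^2$. The inequality $(x-y)_+\le x^2/(4y)$ for $y>0$ now gives

$$\mathbb E'(|O_m|-\eta vD_m)_+\le\frac{3v}\eta,\qquad n\,\mathbb E'(2|T_m|-\eta B_m)_+\le\frac v\eta .$$

The first bound is trivial if $v=0$, and the second if $B_m=0$. Summing over $m$, and using $\mathbb E|n\bar\varepsilon^2-v|\le2\sigma^2$, we obtain

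$$n\,\mathbb EZ\le(2+4|\mathcal M|/\eta)\,\sigma^2 .$$

Together with (13), this proves (11) and its analogues for the two other rules. $\square$

## 7. Appendix

The following inequality was used in Section 6.2.

**Theorem 7.1** (Baraud (2000), Theorem 5.2). *For each $p\ge2$ there is a constant $C(p)$ with the following property. If $U_1,\dots,U_n$ are independent, $\mathcal G$ is a countable class of real measurable functions and $W=\sup_{g\in\mathcal G}\sum_ig(U_i)$, then*

$$\mathbb E|W-\mathbb EW|^p\le C(p)\left\{\mathbb E\max_i\sup_{g\in\mathcal G}|g(U_i)|^p+\Big(\mathbb E\sup_{g\in\mathcal G}\sum_ig^2(U_i)\Big)^{p/2}\right\}.$$
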